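\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\e{\varepsilon}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\DeclareMathOperator{\sh}{sh}

\newtheorem{observation}{Observation}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]

\begin{document}

\title{The Optimal Constant in the Entropy Estimate\\ for a Finite Mixture of Nonatomic Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu=\sum_{k=1}^n a_k\mu_k$ be a mixture of sources, and let $H(\cdot;\Q)$ be the least entropy of a coding alphabet that respects an error-control family $\Q$. \'Smieja and Tabor proved that
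$$
H(\mu;\Q)\le\sum_k a_kH(\mu_k;\Q)+C
$$
with $C=-\sum_k a_k\log a_k$. We prove this inequality with a constant $D$, given by a variational formula, which is strictly smaller unless the sources are mutually singular. For every choice of weights and of nonatomic sources, $D$ is the least constant valid for all $\Q$. The proof rests on a duality between error-control families and random reweightings of alphabets.

For two sources we compute $D$ in closed form, and we give an algorithm that merges two finite alphabets within this bound. For any $n$, the constant $D$ lies between the functional information $I_F$ and the one-shot simulation cost $R^*\le I_F+\log e$ of the channel from the signal to the label of its source. An example with four sources has $D<R^*$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} entropy of a source with respect to a cover measures the information needed to describe a signal with a prescribed accuracy. When the signal comes from one of several sources, a coder who knows the source can use an alphabet suited to it. A coder who does not know it needs a single alphabet. We determine how large the resulting loss can be for given nonatomic sources.

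\subsection{Motivation}

Logarithms are to base $2$. We put $\sh(y):=-y\log y$, $\sh(0):=0$, and $h_2(y):=\sh(y)+\sh(1-y)$.

Let $(X,\Sigma,\mu)$ be a probability space. A \emph{$\mu$-partition}, or alphabet, is a countable family $\P$ of disjoint measurable sets whose union has full measure. Its entropy is $h(\mu;\P):=\sum_{P\in\P}\sh(\mu(P))$. For an error-control family $\Q\subset\Sigma$ we write $\P\prec\Q$ if each cell of $\P$ lies in a member of $\Q$. We set
\begin{equation}
H(\mu;\Q):=\inf\{h(\mu;\P):\P\text{ is a $\mu$-partition and }\P\prec\Q\},
\end{equation}
with $\inf\emptyset=\infty$.

\begin{remark}
For sets of bounded diameter in a metric space, this is the epsilon entropy studied by Posner and Rodemich \cite{PR}. On a finite space, computing it is the minimum entropy set cover problem \cite{HK,CFJ}.
\end{remark}

Let $\mu=\sum_{k=1}^na_k\mu_k$, where the $\mu_k$ are probability measures and the weights $a_k>0$ sum to one. Put $h(a):=\sum_k\sh(a_k)$. The main theorem of \'Smieja and Tabor \cite[Theorem III.1]{ST} states that
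\begin{equation}\label{old}
\sum_ka_kH(\mu_k;\Q)\le H(\mu;\Q)\le\sum_ka_kH(\mu_k;\Q)+h(a).
\end{equation}
Versions for the R\'enyi and Tsallis entropies followed in \cite{ST2,Sm}. The lower bound is attained for all sources by $\Q=\{X\}$. The upper bound is attained for mutually singular sources, but it takes no account of any overlap between them.

\begin{problem}\label{prob}
Fix the sources and the weights. What is the least constant that can replace $h(a)$ in \eqref{old} for all families $\Q$?
\end{problem}

\begin{observation}
Let $p_k:=a_k\,d\mu_k/d\mu$ be the posterior probability of the $k$th source. If $\Q$ is a finite partition, then $H(\mu;\Q)-\sum_ka_kH(\mu_k;\Q)$ is the mutual information between the label of the source and the cell of the signal. It is therefore at most
\begin{equation}
I:=h(a)-\int\sum_k\sh(p_k)\,d\mu,
\end{equation}
the mutual information between the label and the signal.
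\end{observation}

For overlapping families this fails, because different sources may prefer different alphabets. We shall see in Example \ref{ex2} that no fixed multiple of $I$ suffices.

\subsection{Main Results}

A \emph{reweighting} $W$ replaces each number $t>0$ by nonnegative random numbers $W_1(t),\dots,W_n(t)$ with $\E W_k(t)\le t$. Put
\begin{equation}\label{D}
D:=h(a)-\sup_W\int\inf_{t\in(0,\infty)^n}\Big[\E\log\max_kW_k(t_k)-\sum_kp_k(x)\log t_k\Big]d\mu(x).
\end{equation}
Our main result, Theorem \ref{main}, solves Problem \ref{prob} for nonatomic sources.

\medskip\noindent\emph{For all sources and all $\Q\subset\Sigma$,}
\begin{equation}\label{new}
H(\mu;\Q)\le\sum_ka_kH(\mu_k;\Q)+D.
\end{equation}
\emph{If the sources are nonatomic, then no smaller constant is valid for these sources and all $\Q$.}
\medskip

We have $D<h(a)$ unless the sources are mutually singular (Corollary \ref{strict}). For two sources, Theorem \ref{two} gives
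\begin{equation}\label{closed}
D=\int_0^1h_2\big(\mu(p_1>y)\big)\,dy.
\end{equation}
In particular, for two equally likely sources at total variation distance $d$, the one bit in \eqref{old} can be replaced by $h_2(d/2)$. This is the best bound in terms of $d$ (Corollary \ref{tv}).

For general $n$ we compare $D$ with two quantities from channel simulation, the functional information $I_F$ and the one-shot simulation cost $R^*$. We prove
\begin{equation}\label{sandwich}
I_F\le D\le R^*.
\end{equation}
Since $R^*\le I_F+\log e$ by \cite{HALF,FHAL}, this determines $D$ explicitly to within $\log e$ bits. Section IV shows that each inequality in \eqref{sandwich} can be strict.

\begin{remark}
The step of sorting sets by weight and making them disjoint comes from \cite[Proposition II.2]{ST}. The idea of obtaining a lossy code by simulating a channel and then fixing the common randomness is taken from Li and El Gamal \cite{LE}. Applied to the label of the source, it leads quickly to \eqref{new} with $R^*$ in place of $D$, and we regard that bound as the benchmark. Sharp estimates of $R^*$ are given in \cite{HALF,FHAL,Li}. The expression $I_F$, and the equality $R^*=I_F$ for two labels, appear in \cite[Proposition 1]{LE}. For differential entropy, where no alphabet has to be chosen, total variation refinements of the mixing bound are given in \cite{MT}.

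What we add is the exact constant \eqref{D} and the covers that prove it optimal, together with the proof that $D\ge I_F$ and the fact that $D$ can be smaller than $R^*$.
\end{remark}

\section{Random Reweighting}

From now on the sources and weights are fixed. We write $\nu_k:=a_k\mu_k$. We choose the densities $p_k=d\nu_k/d\mu$ so that $p(x)=(p_1(x),\dots,p_n(x))$ is a probability vector for every $x$.

Two elementary facts will be used repeatedly. The tangent line to the concave function $\sh$ at $q$ gives
\begin{equation}\label{tangent}
\sh(y)\le-y\log q+(q-y)\log e\qquad(y\ge0,\ q>0).
\end{equation}
For every $\mu_k$-partition $\P_k$ we have
\begin{equation}\label{scale}
\sum_{P\in\P_k}\sh(\nu_k(P))=a_kh(\mu_k;\P_k)+\sh(a_k).
\end{equation}

\subsection{Sorted Alphabets and Deterministic Weights}

\begin{definition}
Let $(Q_i)$ be a countable indexed family of measurable sets with weights $q_i\ge0$, where $\bar q:=\sum_iq_i<\infty$. List the sets of positive weight in order of nonincreasing weight, breaking ties arbitrarily. Remove from each set all the earlier ones. The resulting family is called a \emph{sorted alphabet}.
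\end{definition}

\begin{proposition}\label{sort}
Let $m(x):=\max\{q_i:x\in Q_i\}$, with $\max\emptyset=0$. If $m>0$ almost everywhere, then every sorted alphabet $\P$ is a $\mu$-partition and
\begin{equation}\label{sorteq}
h(\mu;\P)\le\int\big[-\log m+(\bar q-1)\log e\big]\,d\mu.
\end{equation}
The integrand is nonnegative.
\end{proposition}

\begin{IEEEproof}
The cells of $\P$ cover $\{m>0\}$, and $m=q_i$ on the cell $P_i$ obtained from $Q_i$. Sum \eqref{tangent} with $y=\mu(P_i)$ and $q=q_i$. The last assertion follows from $\log m\le\log\bar q\le(\bar q-1)\log e$.
\end{IEEEproof}

\subsection{Random Weights and Their Gain}

Giving each cell $P$ of the $k$th alphabet the weight $\nu_k(P)$ leads to \eqref{old}. However, \eqref{sorteq} charges a point only for the heaviest set that contains it. Random perturbations of the weights can therefore help where the sources overlap.

\begin{definition}
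A \emph{reweighting} $W$ consists of a probability space $\Omega$ and jointly measurable functions $W_k:\Omega\times(0,\infty)\to[0,\infty)$, $k=1,\dots,n$, such that $\E W_k(t)\le t$ for all $k$ and $t$. For a probability vector $s$ we put
\begin{equation}
g_W(s):=\inf_{t\in(0,\infty)^n}\Big[\E\log\max_kW_k(t_k)-\sum_ks_k\log t_k\Big].
\end{equation}
The \emph{gain} of $W$ is $G(W):=\int g_W(p)\,d\mu$. We write $G:=\sup_WG(W)$, so that $D=h(a)-G$.
\end{definition}

The function $g_W$ may take the value $-\infty$. It is upper semicontinuous, and the choice $t_1=\dots=t_n$ together with Jensen's inequality gives $g_W\le\log n$. Thus the gain is well defined. The reweighting $W_k(t)=t$ has gain zero, so $0\le G\le\log n$.

\begin{proposition}\label{upper}
For each $k$, let $\P_k$ be a $\mu_k$-partition of finite entropy without $\mu_k$-null cells. Let $G(W)>-\infty$, and give each $P\in\P_k$ the weight $W_k(\nu_k(P))$. Then for some $\omega\in\Omega$ these weights are summable, and every sorted alphabet $\P$ is a $\mu$-partition with
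\begin{equation}\label{uppereq}
h(\mu;\P)\le\sum_ka_kh(\mu_k;\P_k)+h(a)-G(W).
\end{equation}
\end{proposition}

\begin{IEEEproof}
The total weight satisfies $\E\bar q\le\sum_k\nu_k(X)=1$. Let $K(x)$ be the set of those $k$ for which $x$ lies in a cell of $\P_k$, and let $t_k(x)$ be the $\nu_k$-measure of that cell. Then $m(x)=\max_{k\in K(x)}W_k(t_k(x))$.

For almost every $x$ we have $p_k(x)=0$ for all $k\notin K(x)$. We claim that for such $x$
\begin{equation}\label{point}
\E\log m(x)\ge g_W(p(x))+\sum_{k\in K(x)}p_k(x)\log t_k(x).
\end{equation}
Let $R_j:=\sum_k\sum_{i\ge j}W_k(2^{-i})$. In the definition of $g_W$, take $t_k=t_k(x)$ for $k\in K(x)$ and $t_k=2^{-j}$ otherwise. This shows that $\E\log\max(m(x),R_j)$ is at least the right side of \eqref{point}. The variables $m(x)$ and $R_1$ are integrable, and $R_j\downarrow0$ almost surely. Monotone convergence proves the claim.

Let $B(\omega)\in[0,\infty]$ be the right side of \eqref{sorteq}. By Tonelli's theorem and \eqref{point},
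$$
\E B\le-G(W)+\sum_k\sum_{P\in\P_k}\sh(\nu_k(P)).
$$
By \eqref{scale}, this is the right side of \eqref{uppereq}, and it is finite. Choose $\omega$ with $\bar q<\infty$ and $B(\omega)\le\E B$. Then $m>0$ almost everywhere, and Proposition \ref{sort} applies.
\end{IEEEproof}

\subsection{Duality Between Reweightings and Covers}

We now construct covers for which no coding method can gain more than $G+\e$. The construction uses finitely many values of $t$.

For a nonempty finite set $T\subset(0,\infty)$ put
\begin{equation}\label{GT}
G_T:=\sup_w\int\min_{t\in T^n}\Big[\E\log\max_kw_k(t_k)-\sum_kp_k\log t_k\Big]d\mu.
\end{equation}
Here $w=(w_k(r))_{k\le n,\,r\in T}$ runs over random arrays of positive numbers which take finitely many values and satisfy $\E w_k(r)\le r$. As before, the minimum is at most $\log n$, and $0\le G_T\le\log n$.

\begin{proposition}\label{compact}
We have $\inf_TG_T\le G$.
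\end{proposition}

\begin{IEEEproof}
Fix $\delta>0$. Let $\Gamma:=\{2^{\delta j}:j\in\mathbb Z\}$ and $T_N:=\{2^{\delta j}:|j|\le N\}$. Choose $w^N$ within $1/N$ of the supremum defining $G_{T_N}$, and denote the corresponding minimum in \eqref{GT} by $g_N(p)$. Extend $w^N$ by $w^N_k(r):=r$ for $r\in\Gamma\setminus T_N$.

The bounds on the means make the laws of the $w^N$ tight on the countable product $[0,\infty)^{\{1,\dots,n\}\times\Gamma}$. By the theorems of Prokhorov and Skorokhod, we may pass to a subsequence and assume that $w^N\to w$ almost surely. Fatou's lemma gives $\E w_k(r)\le r$.

Fix $t\in\Gamma^n$. The variables $\max_kw_k^N(t_k)$ have bounded means, so the positive parts of their logarithms are uniformly integrable. Applying Fatou's lemma to the negative parts, we get
$$
\limsup_N\E\log\max_kw_k^N(t_k)\le\E\log\max_kw_k(t_k).
$$
Since $t\in T_N^n$ for large $N$, it follows that
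$$
\limsup_Ng_N(s)\le g(s):=\inf_{t\in\Gamma^n}\Big[\E\log\max_kw_k(t_k)-\sum_ks_k\log t_k\Big].
$$
As $g_N\le\log n$, Fatou's lemma yields $\inf_TG_T\le\int g(p)\,d\mu$.

Finally put $W_k(t):=w_k(r)$, where $r$ is the largest element of $\Gamma$ not exceeding $t$. This is a reweighting with $g_W\ge g-\delta$. Hence $\inf_TG_T\le G+\delta$ for every $\delta>0$.
\end{IEEEproof}

In the next proof, the Lagrange multiplier of the constraint $\E w_k(r)\le r$ tells us how many cells of type $r$ to put in the $k$th alphabet.

\begin{proposition}\label{lower}
Assume that the sources are nonatomic. Let $T\subset(0,\infty)$ be finite and nonempty, and let $\e>0$. Then there are finite measurable partitions $\P_1,\dots,\P_n$ of $X$ such that $\Q:=\P_1\cup\dots\cup\P_n$ satisfies
\begin{equation}
H(\mu;\Q)\ge\sum_ka_kh(\mu_k;\P_k)+h(a)-G_T-\e.
\end{equation}
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: the multipliers.} For a measurable map $\tau:X\to T^n$ put
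$$
\pi_\tau(t):=\mu(\tau=t),\qquad b_\tau:=-\sum_k\int\log\tau_k\,d\nu_k.
$$
The Dvoretzky--Wald--Wolfowitz theorem \cite{DWW} states that, for finite nonatomic measures $\nu_1,\dots,\nu_n$, the matrices $(\nu_k(E_j))_{k,j}$ arising from measurable partitions $(E_j)$ with a fixed finite number of parts form a compact convex set. The set $\mathcal K$ of all pairs $(\pi_\tau,b_\tau)$ is a linear image of such a set. It is therefore compact and convex.

To a positive random array $w$ with finitely many values, associate the vectors
$$
u(t):=\E\log\max_kw_k(t_k)\quad(t\in T^n),\qquad v_k(r):=\E w_k(r)\quad(k\le n,\ r\in T).
$$
The pairs $(u,v)$ form a convex set $\mathcal C$. Let $\mathcal C_0$ be the part of $\mathcal C$ on which $v_k(r)\le r$ for all $k,r$. The minimiser in \eqref{GT} can be chosen measurably, so
$$
G_T=\sup_{(u,v)\in\mathcal C_0}\ \min_{(\pi,b)\in\mathcal K}\big(\langle\pi,u\rangle+b\big).
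$$
This function is continuous and affine in each variable, both sets are convex, and $\mathcal K$ is compact. By the minimax theorem \cite{Si}, there is a single $\tau$ with $\langle\pi_\tau,u\rangle+b_\tau\le G_T$ on $\mathcal C_0$. We fix this $\tau$.

The array $w_k(r)=r/2$ satisfies all the constraints strictly. The Lagrange multiplier theorem for convex programs with finite value and a strictly feasible point \cite[Section 8.3]{Lu} thus gives numbers $\lambda_k(r)\ge0$ such that
\begin{equation}\label{lagr}
\int\log\max_kw_k(\tau_k)\,d\mu+b_\tau-(\log e)\sum_{k,r}\lambda_k(r)\big(w_k(r)-r\big)\le G_T
\end{equation}
for \emph{every} deterministic array $w$ of positive numbers. Put $\Lambda:=\sum_{k,r}\lambda_k(r)r$.

\emph{Step 2: the alphabets.} Let $M>0$ and $N_k(r):=\lfloor M\lambda_k(r)\rfloor+1$. The measure $\mu$ is nonatomic, so each set $\{\tau=t\}$ can be split into $\prod_kN_k(t_k)$ pieces of equal $\mu$-measure. Label these pieces by the tuples $(i_1,\dots,i_n)$ with $1\le i_k\le N_k(t_k)$. This defines measurable functions $i_k$ on $X$. Let $\P_k$ consist of the sets
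$$
Q(k,r,i):=\{\tau_k=r,\ i_k=i\},\qquad r\in T,\quad 1\le i\le N_k(r).
$$
Apply \eqref{tangent} with $y=\nu_k(Q(k,r,i))$ and $q=r/M$, and sum over all triples. By \eqref{scale},
\begin{equation}\label{comp}
\sum_ka_kh(\mu_k;\P_k)+h(a)\le b_\tau+\log M+\Big(\Lambda-1+\frac nM\sum_{r\in T}r\Big)\log e.
\end{equation}

\emph{Step 3: an arbitrary joint alphabet.} Let $\P\prec\Q$ be a $\mu$-partition. Assign each of its cells to one triple $(k,r,i)$ such that $Q(k,r,i)$ contains the cell. Let $y(k,r,i)$ be the total $\mu$-measure assigned to that triple. These numbers sum to one. If $x\in P\in\P$, then
\begin{equation}\label{cell}
\mu(P)\le\max_ky(k,\tau_k(x),i_k(x)).
\end{equation}

Let the indices $J_{k,r}$ be independent, with $J_{k,r}$ uniform on $\{1,\dots,N_k(r)\}$. For $\eta>0$ put
$$
w_k(r):=M\,y(k,r,J_{k,r})+\eta.
$$
Under $\mu$ conditioned on $\tau=t$, the vector $(i_1,\dots,i_n)$ has the same law as $(J_{1,t_1},\dots,J_{n,t_n})$. Hence, by \eqref{cell},
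$$
\E\int\log\max_kw_k(\tau_k)\,d\mu=\int\log\Big(\eta+M\max_ky(k,\tau_k,i_k)\Big)d\mu\ge\log M-h(\mu;\P).
$$
Since $M\lambda_k(r)\le N_k(r)$, we also have
$$
\sum_{k,r}\lambda_k(r)\,\E w_k(r)\le1+\eta\sum_{k,r}\lambda_k(r).
$$
Take expectations in \eqref{lagr} and let $\eta\to0$. We obtain
\begin{equation}\label{mix}
h(\mu;\P)\ge b_\tau+\log M+(\Lambda-1)\log e-G_T.
\end{equation}
For large $M$, the assertion follows from \eqref{comp} and \eqref{mix}.
\end{IEEEproof}

\section{Entropy of the Mixture of Sources}

\subsection{Optimal Estimation of the Entropy}

\begin{theorem}\label{main}
Let $\mu_1,\dots,\mu_n$ be probability measures on $(X,\Sigma)$. Let $a_1,\dots,a_n>0$ sum to one, let $\mu=\sum_ka_k\mu_k$, and let $D$ be given by \eqref{D}. Then for every $\Q\subset\Sigma$
\begin{equation}\label{main1}
H(\mu;\Q)\le\sum_{k=1}^na_kH(\mu_k;\Q)+D.
\end{equation}
If the measures $\mu_k$ are nonatomic, then
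\begin{equation}\label{main2}
\sup_\Q\Big[H(\mu;\Q)-\sum_{k=1}^na_kH(\mu_k;\Q)\Big]=D,
\end{equation}
where $\Q$ runs over the finite measurable covers of $X$.
\end{theorem}

\begin{IEEEproof}
To prove \eqref{main1}, we may assume that every $H(\mu_k;\Q)$ is finite. Take $\mu_k$-partitions $\P_k\prec\Q$ of finite entropy and discard their $\mu_k$-null cells. The alphabet given by Proposition \ref{upper} is finer than $\Q$. Optimising \eqref{uppereq} over the $\P_k$ and over $W$ gives \eqref{main1}.

For the cover in Proposition \ref{lower} we have $H(\mu_k;\Q)\le h(\mu_k;\P_k)$. The supremum in \eqref{main2} is therefore at least $h(a)-\inf_TG_T$. By Proposition \ref{compact}, this is at least $D$.
\end{IEEEproof}

\begin{remark}
The constant $D$ depends only on the law of $p$ under $\mu$. For sources with atoms it is thus the optimal constant for their products with Lebesgue measure on $[0,1]$. We do not claim that it is optimal for such sources themselves.
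\end{remark}

\subsection{Evaluation of the Constant}

We recall two notions from \cite{LE,FHAL}, applied to the channel that sends $x$ to the label $k$ with probability $p_k(x)$.

\begin{definition}
The \emph{functional information} is
\begin{equation}
I_F:=\sum_k\int_0^1\sh\big(\mu(p_k>y)\big)\,dy.
\end{equation}
A \emph{functional representation} consists of a random variable $Z$ and a measurable map $\kappa(x,z)\in\{1,\dots,n\}$ with $\Prob(\kappa(x,Z)=k)=p_k(x)$ for almost every $x$. Its \emph{cost} is
$$
\E\sum_k\sh(q_k(Z)),\qquad\text{where }q_k(z):=\mu(\kappa(\cdot,z)=k).
$$
The \emph{simulation cost} $R^*$ is the infimum of these costs.
\end{definition}

\begin{proposition}\label{rep}
For a functional representation of cost $R$, the formula $W_k(t):=t\,q_k(Z)/a_k$ defines a reweighting with $G(W)\ge h(a)-R$. In particular $D\le R^*$.
\end{proposition}

\begin{IEEEproof}
We have $\E q_k(Z)=a_k$, so $W$ is a reweighting. Bound the maximum from below by the term with index $\kappa=\kappa(x,Z)$. For almost every $x$ and all $t$ this gives
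$$
\E\log\max_kW_k(t_k)\ge\sum_kp_k(x)\log t_k+\E\log\frac{q_\kappa(Z)}{a_\kappa}.
$$
The last term is thus a lower bound for $g_W(p(x))$. Its integral over $x$ is $\E\sum_kq_k(Z)\log(q_k(Z)/a_k)=h(a)-R$.
\end{IEEEproof}

\begin{corollary}\label{strict}
If the sources are not mutually singular, then $D<h(a)$.
\end{corollary}

\begin{IEEEproof}
Let $Z$ be uniform on $(0,1)$, and let $\kappa(x,z)$ be the least $j$ with $p_1(x)+\dots+p_j(x)>z$. By strict concavity of $\sh$, the cost is less than $h(a)$ unless every $q_k(Z)$ is almost surely constant. In that case each monotone function $z\mapsto\mu(p_1+\dots+p_j>z)$ is constant on $(0,1)$. Then all the $p_k$ take only the values $0$ and $1$ almost everywhere, so the sources are mutually singular.
\end{IEEEproof}

\begin{proposition}\label{IF}
We have $D\ge I_F$.
\end{proposition}

\begin{IEEEproof}
Let $x$ have law $\mu$, and let $\zeta$ be an independent uniform variable on $(0,1)$. The randomised rank
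$$
U_k:=\mu\big(p_k>p_k(x)\big)+\zeta\,\mu\big(p_k=p_k(x)\big)
$$
is uniform on $(0,1)$. For each $y$, the events $\{p_k(x)>y\}$ and $\{U_k\le\mu(p_k>y)\}$ agree almost surely. Since $\sh(v)=\int_0^v(-\log u-\log e)\,du$, Fubini's theorem gives
\begin{equation}\label{rank}
I_F=-\sum_k\E[p_k(x)\log U_k]-\log e.
\end{equation}

Let $W$ be a reweighting and let $V$ be uniform on $[0,L]$. We take $W$, $V$ and $(x,\zeta)$ independent. Put
$$
t_k:=2^Va_k/U_k,\qquad Y:=2^{-V}\max_kW_k(t_k).
$$
Insert this $t$ in the definition of $g_W(p(x))$ and average. By \eqref{rank},
$$
G(W)\le\E\log^+Y+h(a)-I_F-\log e.
$$
It remains to show that $\limsup_{L\to\infty}\E\log^+Y\le\log e$.

Write $\rho_k(t):=W_k(t)/t$, so that $Y=\max_ka_k\rho_k(t_k)/U_k$. Given $U_k$, the variable $\log t_k$ is a translate of $V$. The total variation distance between the laws of $(U_k,t_k)$ and $(U_k,2^V)$ is therefore at most $\E\min(1,|\log(a_k/U_k)|/L)$, which tends to zero. Both pairs are independent of $W$.

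Moreover, $U_k$ is independent of $\rho_k(2^V)$, whose mean is at most one. Hence $\Prob(a_k\rho_k(2^V)/U_k>z)\le a_k/z$. Summing over $k$, we get
$$
\limsup_{L\to\infty}\Prob(Y>z)\le1/z\qquad(z>0).
$$
Jensen's inequality, conditionally on $(x,\zeta,V)$, gives $\E\sqrt Y\le\sum_k\E U_k^{-1/2}=2n$. Thus $\Prob(Y>z)\le2n/\sqrt z$ for every $L$. By Fatou's lemma with this majorant,
$$
\limsup_{L\to\infty}\E\log^+Y=(\log e)\limsup_{L\to\infty}\int_1^\infty\Prob(Y>z)\frac{dz}z\le\log e.
$$
\end{IEEEproof}

\begin{theorem}\label{two}
Suppose that the sources can be divided into two groups, each consisting of mutually singular measures. Then $D=I_F$. In particular, for any two sources,
$$
D=\int_0^1h_2\big(\mu(p_1>y)\big)\,dy.
$$
\end{theorem}

\begin{IEEEproof}
We use a threshold representation, as in \cite[Proposition 7]{FHAL} for two labels. At almost every $x$, at most one $p_k(x)$ in each group is positive. Let $Z$ be uniform on $(0,1)$. Choose a label $k$ of the first group if $p_k(x)>Z$, and a label $j$ of the second group if $p_j(x)\ge1-Z$. For almost every $x$ this selects exactly one label, with law $p(x)$. The cost is $I_F$, so Propositions \ref{rep} and \ref{IF} give $D=I_F$. For $n=2$ we have $q_1(z)=\mu(p_1>z)=1-q_2(z)$, which gives the stated formula.
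\end{IEEEproof}

\begin{corollary}\label{tv}
Let $n=2$ and $d:=\sup_{A\in\Sigma}|\mu_1(A)-\mu_2(A)|$. Then for every $\Q\subset\Sigma$
\begin{equation}
H(\mu;\Q)\le a_1H(\mu_1;\Q)+a_2H(\mu_2;\Q)+a_1h_2(a_2d)+a_2h_2(a_1d).
\end{equation}
For each $a_1\in(0,1)$ and $d\in[0,1]$, this is the best constant depending only on $a_1$ and $d$.
\end{corollary}

\begin{IEEEproof}
Let $f(y):=\mu(p_1>y)$. Since $(p_1-a_1)\,d\mu=a_1a_2\,d(\mu_1-\mu_2)$, we have
$$
\int_0^{a_1}(1-f)\,dy=\int_{a_1}^1f\,dy=a_1a_2d.
$$
Apply Jensen's inequality to \eqref{closed} on each of these two intervals.

For sharpness, take $\mu_k=(1-d)\sigma_0+d\sigma_k$, where $\sigma_0,\sigma_1,\sigma_2$ are mutually singular nonatomic probability measures. Then $f$ is constant on each of the two open intervals, so Jensen's inequality is an equality. Now use \eqref{main2}.
\end{IEEEproof}

\begin{example}\label{ex2}
Let $a_1=a_2=\frac12$, so that the constant in \eqref{old} is $1$. For the densities $2x$ and $2(1-x)$ on $[0,1]$ we have $p_1(x)=x$. The optimal constant is $D=\frac12\log e\approx0.721$, whereas $I\approx0.279$.

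For the extremal sources of Corollary \ref{tv} we have $D=h_2(d/2)$ and $I=d$. Hence $D/I\to\infty$ as $d\to0$.
\end{example}

\subsection{Practical Algorithm for Two Sources}

Let $\P_k$ be a finite $\mu_k$-partition without $\mu_k$-null cells, for $k=1,2$. The following procedure needs only the measures of the cells and of their intersections. It does not use the densities.

\medskip\noindent ALGORITHM:
\begin{enumerate}
\item Cut $(0,1)$ at the points $\mu_2(P')/(\mu_1(P)+\mu_2(P'))$, where $P\in\P_1$ and $P'\in\P_2$. Pick one number $\beta$ from each of the resulting open intervals. There are at most $|\P_1||\P_2|+1$ of them.
\item For each such $\beta$, form a sorted alphabet from the weights $\beta\mu_1(P)$ and $(1-\beta)\mu_2(P')$.
\item Return the alphabet $\P$ of least $\mu$-entropy among these.
\end{enumerate}

\begin{proposition}
The output satisfies $h(\mu;\P)\le a_1h(\mu_1;\P_1)+a_2h(\mu_2;\P_2)+D$.
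\end{proposition}

\begin{IEEEproof}
By Proposition \ref{rep}, the representation used in Theorem \ref{two} gives a reweighting of gain $h(a)-D$. Its weights are those of Step 2 with $\beta=q_1(Z)$. Proposition \ref{upper} thus provides $\beta_0\in[0,1]$ for which every sorted alphabet satisfies the bound.

Consider an interval whose closure contains $\beta_0$. The order used for this interval is also nonincreasing for the weights at $\beta_0$. Any sets of weight zero at $\beta_0$ come last and contribute only null cells. Hence one of the tested alphabets satisfies the bound.
\end{IEEEproof}

\section{Comparison with Channel Simulation}

\subsection{Distance from the Functional Information}

For random variables with values in Polish spaces and finite mutual information, \cite[Theorem 1 and Proposition 3]{FHAL} give
$$
R^*\le I_F+\log e,\qquad I\le I_F\le I+\log(I+1)+1.
$$
These inequalities hold for our general space $X$ as well. Indeed, replacing the signal $x$ by $p(x)$ preserves $I$ and $I_F$, and a representation based on $p(x)$ is also one based on $x$. Propositions \ref{rep} and \ref{IF} now yield the following.

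\begin{corollary}
For every finite mixture,
$$
I\le I_F\le D\le R^*\le I_F+\log e\le I+\log(I+1)+1+\log e.
$$
\end{corollary}

The next example shows that $\log e$ cannot be lowered in $D\le I_F+\log e$. The same constant governs the greedy algorithm for minimum entropy set cover \cite{CFJ}.

\begin{example}
Let $X$ be the set of $m$-element subsets of $\{1,\dots,n\}$. Let $\mu_k$ be uniform on $A_k:=\{x:k\in x\}$, and let $a_k=1/n$. Then $p_k=1/m$ on $A_k$, so $I_F=\log(n/m)$. For $\Q=\{A_1,\dots,A_n\}$ we have $H(\mu_k;\Q)=0$, and therefore $D\ge H(\mu;\Q)$.

Given an alphabet finer than $\Q$, assign each cell to a set $A_k$ containing it, and weight $A_k$ by the mass assigned to it. By Proposition \ref{sort}, the sorted alphabet has no larger entropy. By symmetry, $H(\mu;\Q)$ is then the entropy of $\min x$.

As $n\to\infty$ with $m/n\to\rho\in(0,1)$, the law of $\min x$ tends to a geometric law of entropy $h_2(\rho)/\rho$. Fatou's lemma gives
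$$
\liminf(D-I_F)\ge\frac{h_2(\rho)}\rho+\log\rho=-\frac{1-\rho}\rho\log(1-\rho).
$$
The right side tends to $\log e$ as $\rho\to0$.
\end{example}

\subsection{Improvement on the Simulation Cost}

The reweightings of Proposition \ref{rep} multiply all the cells of one alphabet by the same factor. One can do strictly better by letting the factor depend on the size of the cell.

\begin{theorem}\label{gap}
There is a mixture of four nonatomic sources on an interval for which $D<R^*$.
\end{theorem}

The example is given in Appendix A. It shows that \eqref{main1} cannot be obtained in general from the benchmark bound, even with the exact value of $R^*$.

\section{Conclusion}

For finitely many nonatomic sources, we have found the least additive constant in the mixture estimate that is valid for all error-control families. It is approached by sorting the cells of the given alphabets after a random reweighting. For two sources the constant is an explicit integral. For more sources it is given by a variational formula and lies within $\log e$ bits of the functional information. We do not have a closed form in general, and we do not know whether $D<R^*$ can occur with three sources.

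\appendices
\section{Proof of Theorem \ref{gap}}

Let $\e>0$ be small. Put $(b_1,b_2,b_3):=(1,1,2)$ and $\alpha_k:=(1+2^{b_k})/2$. Let $X$ be an interval made of the following ten subintervals, on each of which $p$ is constant.
$$
\begin{array}{l|l|l}
\text{interval}&\text{length}&\text{nonzero coordinates of }p\\\hline
A_k\quad(k\le3)&1&p_k=1\\
A_4&\e^{-2}&p_4=1\\
B_k\quad(k\le3)&2^{b_k}-1&p_k=p_4=1/2\\
C_{kj}\quad(k<j\le3)&\e&p_k=s_{kj},\ p_j=1-s_{kj}
\end{array}
$$
Here $s_{12}=\frac12$, $s_{13}=\frac37$ and $s_{23}=\frac47$. Let $L$ be the total length and let $\mu$ be normalised Lebesgue measure. Define the weights and the sources by $a_k\,d\mu_k=p_k\,d\mu$. Put
$$
F:=\sum_{k\le3}\big(b_k2^{b_k-1}-La_k\log\alpha_k\big).
$$
We prove that
\begin{equation}\label{goal}
L(h(a)-R^*)\le F+\tfrac{24}7\e+O(\e^2),\qquad LG\ge F+\tfrac72\e.
\end{equation}
Together these give $L(R^*-D)\ge\e/14-O(\e^2)$, which is positive for small $\e$.

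\subsection*{The First Inequality}

Take any functional representation. On each of the ten intervals, replace $\kappa(\cdot,Z)$ by its value at an independent uniform point of that interval. The result is again a representation, because $p$ is constant on each interval. The conditional means of the $q_k$ given $Z$ are unchanged, so by concavity the cost does not increase. We may therefore assume that each interval receives a single random label.

Put $m_k:=Lq_k$. Then $\E m_k=La_k$, and
\begin{equation}\label{costeq}
L(h(a)-\text{cost})=\sum_{k\le4}\big[\E(m_k\log m_k)-La_k\log(La_k)\big].
\end{equation}
Since $\e^{-2}\le m_4\le\e^{-2}+5$, the fourth term is at most $(\log e)\operatorname{Var}(m_4)/\E m_4=O(\e^2)$.

For $k\le3$, let $\xi_k$ be the indicator that $B_k$ has label $k$. Let $N_k$ be the number of the intervals $C_{12},C_{13},C_{23}$ with label $k$. Then
$$
\E\xi_k=\tfrac12,\qquad m_k=2^{b_k\xi_k}+\e N_k,\qquad La_k=\alpha_k+\e\,\E N_k.
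$$
Taylor's formula gives, with absolute constants in the remainders,
\begin{align*}
m_k\log m_k&=b_k2^{b_k}\xi_k+\e N_k(b_k\xi_k+\log e)+O(\e^2),\\
La_k\log(La_k)&=La_k\log\alpha_k+\e(\E N_k)\log e+O(\e^2).
\end{align*}
Thus \eqref{costeq} is at most $F+\e\,\E\sum_{k\le3}N_kb_k\xi_k+O(\e^2)$.

The contributions of $C_{12}$, $C_{13}$ and $C_{23}$ to $\sum_kN_kb_k\xi_k$ are at most, respectively,
$$
\xi_1+\xi_2-\xi_1\xi_2,\qquad \xi_1+2\xi_3-\xi_1\xi_3,\qquad \xi_2+\xi_3-\xi_2\xi_3+\mathbf 1\{C_{23}\text{ has label }3\}.
$$
Any three bits satisfy $\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3\ge\xi_1+\xi_2+\xi_3-1$. The expected total is therefore at most $1+\frac32+1+\frac37-\frac12=\frac{24}7$. This proves the first inequality in \eqref{goal}.

\subsection*{The Second Inequality}

Let $\theta$ be uniform on $[0,2)$, and let $\chi(\ell):=\lfloor\ell+\theta\rfloor\bmod2$ for real $\ell$. Independently of $\theta$, choose a triple of functions $(\xi_1,\xi_2,\xi_3)$ of $\ell$ from seven equally likely options. Six of them are the constant triples in $\{0,1\}^3\setminus\{(0,0,0),(1,1,1)\}$. The seventh is $(\chi,1-\chi,1-\chi)$. Then $\E\xi_k(\ell)=\frac12$ for every $\ell$. Put $\alpha_4:=1$, $b_4:=0$ and $\xi_4:=0$, and define
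$$
\log W_k(t):=\ell+b_k\xi_k(\ell),\qquad\text{where }\ell=\log(t/\alpha_k).
$$
We have $\E W_k(t)=t$ and $g_W(s)=\tilde g(s)-\sum_{k\le3}s_k\log\alpha_k$, where
$$
\tilde g(s):=\inf_{\ell\in\mathbb R^4}\Big[\E\max_k\big(\ell_k+b_k\xi_k(\ell_k)\big)-\sum_ks_k\ell_k\Big].
$$

On $A_k$, keeping only the $k$th term of the maximum gives $\tilde g(p)\ge b_k/2$. On $B_k$ we keep the $k$th term when $\xi_k(\ell_k)=1$ and the fourth term otherwise, which gives the same bound. For $k\le3$, the set $A_k\cup B_k$ has length $2^{b_k}$. It therefore suffices to show that the values of $\tilde g(p)$ on the three intervals $C_{kj}$ sum to at least $\frac72$.

On $C_{kj}$ we keep the terms $k$ and $j$. Note that $b_k=1$. Put $c:=\ell_k-\ell_j$, and let $\|c\|$ be the distance from $c$ to $2\mathbb Z$. The probability that $\xi_k(\ell_k)=\xi_j(\ell_j)=1$ is
$$
y_{12}(c)=y_{13}(c)=\frac{2+\|c\|}{14},\qquad y_{23}(c)=\frac{2+\|1-c\|}{14}.
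$$
The probability that both bits vanish is the same. We have $\tilde g(p)\ge\inf_cf_{kj}(c)$, where
$$
f_{kj}(c):=\E\max\big(c+\xi_k(\ell_k),\,b_j\xi_j(\ell_j)\big)-s_{kj}c.
$$
This function decreases for $c\le-1$ and increases for $c\ge b_j$. For $-1\le c\le b_j$, listing the four outcomes gives
$$
f_{kj}(c)=\frac{1+b_j}2+\Big(\frac12-s_{kj}\Big)c-y_{kj}(c)\min(1+c,\,1,\,b_j-c).
$$
On $[-1,1]$ we get
$$
f_{12}(c)=1-\frac{(2+|c|)(1-|c|)}{14}\ge\frac{12}{14}.
$$
On $[-1,2]$ we have $(2+\|c\|)\min(1+c,1,2-c)\le2+c$. Indeed, for $c\le0$ the left side is $2+c-c^2$, and for $c\ge0$ we have $\|c\|\le c$. Hence
$$
f_{13}(c)\ge\frac32-\frac2{14}=\frac{19}{14},\qquad f_{23}(c)=f_{13}(1-c)-\frac1{14}\ge\frac{18}{14}.
$$
The three bounds sum to $\frac{49}{14}=\frac72$. This proves the second inequality in \eqref{goal}, and with it the theorem.\hfill$\blacksquare$

\end{document}
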